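# Stability of Momentum Accelerated Multigrid Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which accelerated multigrid (MG) cycles keep their uniform convergence when their steps are carried out with small, arbitrary relative errors, the tolerance being independent of the number of levels. We call such cycles stable. We consider cycles with $k$ coarse-level steps and fixed, level-independent coefficients, in the worst case over symmetric positive definite Galerkin hierarchies with two-grid condition number at most $\kappa$. In exact arithmetic, the Chebyshev algebraic multilevel iteration (AMLI)-cycle converges uniformly for $\kappa<k^2$. For odd $k$ and the standard choice of its parameter, we find its stability threshold exactly: it is $25/9$ for $k=3$ and asymptotic to $k^2/\ln^2k$. The heavy ball and Nesterov cycles (H- and N-cycle) are stable only if $\kappa=O(k^2/\ln k)$, whatever estimate of the smallest eigenvalue they use. We then show that increasing momentum removes the logarithm. The resulting R-cycle needs no eigenvalue estimates and is stable for $\kappa\le(2k-1)^2/10$. This is optimal up to a constant factor, since for $k\ge7$ no cycle of this form is stable when $\kappa>0.95k^2$.

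**Key words.** Multigrid, AMLI-cycle, Heavy ball method, Nesterov acceleration, Inexact solvers, Julia set

**AMS subject classifications.** 65N55, 65F08, 65F10, 37F10

## 1. Introduction

Multigrid (MG) methods with V- or W-cycle may fail to converge uniformly even when the two-grid method does. For symmetric positive definite (SPD) problems, the classical remedy is the algebraic multilevel iteration (AMLI)-cycle of Axelsson and Vassilevski [1, 15]. Suppose that the two-grid condition numbers are bounded by $\kappa$. The $k$-fold V-cycle ($k$V-cycle) requires $\kappa<k$, whereas the AMLI-cycle with a Chebyshev polynomial of degree $k$ only requires $\kappa<k^2$. Niu and Hu [10] replaced the Chebyshev iteration by the heavy ball (HB) method and by Nesterov acceleration (NA), which gives the H- and N-cycle; see also [11]. They compared the cycles by the two-grid convergence factor that each can tolerate, and noted that the Chebyshev polynomial is the best in this respect.

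These results rest on the cycle being exactly linear and symmetric on every level. An iterative solver on the coarsest level, a postsmoother that is not quite the transpose of the presmoother, or rounding destroys this property. Accelerated iterations amplify errors [2, 4], and in an MG cycle they are nested as many times as there are levels. It is therefore natural to ask how much of the acceleration survives small errors, uniformly in the number of levels.

For the V-cycle, the effect of an inexact coarsest-level solver is analyzed in [14], and inexact two-grid methods are treated in [16]. For cycles with several coarse-level steps, we know of two arguments that tolerate nonlinear errors. The first uses contraction numbers only, as in the analysis of the K-cycle [5, 12], and requires $k>\kappa$. The second solves each inner problem to an accuracy that is polynomially small in $\kappa$, as in recursive graph Laplacian solvers [6], and takes $k$ of order $\sqrt\kappa\ln\kappa$. To our knowledge, it has not been asked whether the logarithm is real, or whether it can be avoided.

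In this work, we answer both questions in the worst case over all hierarchies with a given $\kappa$, for cycles with fixed, level-independent coefficients.

- For the AMLI-cycle of odd degree with the standard choice of its parameter, we find the exact stability threshold (Theorem 4.1). It corresponds to $k\sim\frac12\sqrt\kappa\ln\kappa$, and for $k=3$ and $k=5$ it lies below that of the $k$V-cycle. Beyond it, a coarsest-level error that is exponentially small in the number of levels can cause divergence, already for one-dimensional diffusion with unsmoothed aggregation.
- No estimate of the smallest eigenvalue makes the Chebyshev, H- or N-cycle stable beyond $\kappa=O(k^2/\ln k)$ (Theorem 4.2).
- The HB method with increasing momentum, followed by one plain step, gives a cycle that is stable as soon as $k\ge\frac12(1+\sqrt{10\kappa})$ (Theorem 4.3).
- For $k\ge7$, no cycle is stable beyond $\kappa=0.95k^2$ (Theorem 4.4). Thus stability always costs something, but it need only cost a constant factor.

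The negative results come from reducing the cycle to the iteration of a polynomial in the complex plane. The positive result compares the perturbed cycle with the unperturbed one, rather than with the exact solver, in norms defined by the cycle itself.

We fix the notation and define stability in section 2. Section 3 gives a sufficient and a necessary condition for stability, which are applied to the cycles in section 4. Section 5 contains examples with small $k$, and section 6 concludes.

## 2. Preliminaries

In this section, we recall the cycles under consideration and define their perturbed versions.

**2.1. Multigrid.** A hierarchy consists of SPD matrices $A_\ell\in\mathbb R^{n_\ell\times n_\ell}$, $\ell=1,\dots,J$, with $J\ge2$, together with prolongations $P_\ell$ such that $A_{\ell+1}=P_\ell^TA_\ell P_\ell$, and smoothers $M_\ell$. Level $1$ is the finest.

On each level, the norm $\|\cdot\|$, the adjoint $*$ and inequalities between operators refer to the energy inner product $(\cdot,\cdot)$. For a positive definite operator $W$ we write $\|v\|_W^2=(Wv,v)$. Since $P_\ell$ is an isometry, we regard level $\ell+1$ as a subspace of level $\ell$, with orthogonal projection $\Pi_\ell$. Let $S_\ell=I-M_\ell A_\ell$.

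For $\kappa>1$, let $\mathcal H(\kappa)$ be the class of all hierarchies, with any number of levels, such that
$$\|S_\ell\|\le1,\qquad\|(I-\Pi_\ell)S_\ell\|^2\le1-1/\kappa,\qquad\ell<J.$$
The second condition says that the two-grid preconditioned matrix has its spectrum in $[1/\kappa,1]$.

A *$k$-step cycle* is given by real numbers $h_{ij}$, $0\le j<i\le k$, which are the same on all levels.

**Algorithm 2.1** ($k$-step cycle: $B_\ell b$, for $\ell<J$)

1. Presmoothing: $u\leftarrow M_\ell b$
2. Coarse-grid correction: $u\leftarrow u+P_\ell\hat B_{\ell+1}P_\ell^T(b-A_\ell u)$
3. Postsmoothing: $B_\ell b\leftarrow u+M_\ell^T(b-A_\ell u)$

The coarsest problem is solved once, that is, $\hat B_J=A_J^{-1}$. For $\ell<J$, the coarse-level solver is $\hat B_\ell b=u^k$, where
$$u^0=0,\qquad u^i=\sum_{j<i}h_{ij}B_\ell(b-A_\ell u^j),\quad i=1,\dots,k.\tag{2.1}$$

Define the polynomials
$$p_i(x)=1-x\sum_{j<i}h_{ij}p_j(x),\qquad f(x)=1-p_k(x).$$
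The operators $K_\ell=B_\ell A_\ell$ and $\hat K_\ell=\hat B_\ell A_\ell$ then satisfy $\hat K_J=I$ and, for $\ell<J$,
$$K_\ell=(I-S_\ell^*S_\ell)+S_\ell^*\hat K_{\ell+1}\Pi_\ell S_\ell,\qquad\hat K_\ell=f(K_\ell).\tag{2.2}$$
The standard analysis of the AMLI-cycle [15] takes the following form.

**Lemma 2.1.** *Suppose that*
$$0<\lambda\le1/\kappa,\qquad1\le\Lambda<2,\qquad\kappa\lambda\le f(x)\le\Lambda\quad\text{for }x\in[\lambda,\Lambda].\tag{2.3}$$
*Then, for every hierarchy in $\mathcal H(\kappa)$, the spectrum of $K_\ell$ lies in $[\lambda,\Lambda]$ and that of $\hat K_\ell$ lies in $[\kappa\lambda,\Lambda]$.*

*Proof.* The claim holds for $\hat K_J$. Suppose that it holds for $\hat K_{\ell+1}$, and let $K_{TG}=I-S_\ell^*(I-\Pi_\ell)S_\ell$. Since $I-S_\ell^*S_\ell\ge0$ and $\kappa\lambda\le1\le\Lambda$, (2.2) gives $\kappa\lambda K_{TG}\le K_\ell\le\Lambda K_{TG}$. This proves the claim for $K_\ell$, and (2.3) then proves it for $\hat K_\ell$. ∎

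**2.2. Momentum Acceleration Methods.** Let $T_i$ and $U_i$ be the Chebyshev polynomials of the first and second kind. As in the experiments of [10], the largest eigenvalue of $K_\ell$ is estimated by $1$. Let $\mu\in[0,1)$ be the estimate of the smallest one, and set
$$\rho=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad y(x)=\frac{1+\mu-2x}{1-\mu},\qquad\Theta=T_k(y(0))=\frac{\rho^k+\rho^{-k}}2.$$
We consider four known cycles.

- **AMLI-cycle** [1]. Run $k$ steps of the three-term Chebyshev iteration for $[\mu,1]$ and multiply the result by $\Theta/(\Theta+1)$. Then $p_i=T_i(y)/T_i(y(0))$ for $i<k$, and $p_k=(1+T_k(y))/(1+\Theta)$.
- **Semi-iterative Chebyshev cycle** [10, Algorithms 2.2 and 2.3]. Here $p_k(x)=T_k\big(\frac{1-x}{1-\mu}\big)/T_k\big(\frac1{1-\mu}\big)$.
- **H-cycle** [10]. Here $p_{i+1}=(1+\beta-\alpha x)p_i-\beta p_{i-1}$, with $\alpha=4/(1+\sqrt\mu)^2$ and $\beta=\rho^2$. We allow any fixed first step $p_1=1-\alpha_0x$ with $0\le\alpha_0\le\alpha$.
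- **N-cycle** [10]. Here $p_{i+1}=(1-x)\big((1+\beta)p_i-\beta p_{i-1}\big)$, with $\beta=\rho$ and $p_1=1-x$.

The experiments in [10] compute the first step by steepest descent. That variant, like the K-cycle, has data-dependent coefficients and is not treated here.

**2.3. Perturbed Cycles.** We allow errors in all parts of the cycle.

**Definition 2.2.** In an *$\varepsilon$-perturbed cycle*, every call of $B_\ell$ or $\hat B_\ell$ with right-hand side $b=A_\ell e$ may add arbitrary vectors of norm at most $\varepsilon\|e\|$

1. to the results of presmoothing and postsmoothing, in a call of $B_\ell$;
2. to each of $u^0,\dots,u^k$ in (2.1), in a call of $\hat B_\ell$ with $\ell<J$;
3. to the solution, in a call of $\hat B_J$.

A cycle is *$\kappa$-stable* if there are $\varepsilon>0$ and $\delta<1$ such that, for every hierarchy in $\mathcal H(\kappa)$, every $\varepsilon$-perturbed call of $B_1$ on $A_1e$ returns a vector $u$ with $\|e-u\|\le\delta\|e\|$. It is *$\kappa$-convergent* if this holds for $\varepsilon=0$.

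The perturbations need not be linear, and they may change from call to call.

**Remark 2.3.** The $k$V-cycle is $\kappa$-stable for $\kappa<k$, by the usual contraction argument. If the coarse-level solver, linear or not, reduces the error by a factor $\vartheta\le1$, then the Cauchy–Schwarz inequality shows that Algorithm 2.1 reduces it by $1-(1-\vartheta)/\kappa$. For $\vartheta=\delta^k$ with $\delta$ close to $1$, this is strictly less than $\delta$, and the perturbations add only $O(\varepsilon)$.

## 3. Stability Criteria for Multigrid Cycles

In this section, we give two conditions for stability in terms of polynomials. The sufficient one involves the whole iteration (2.1), while the necessary one involves only $f$.

**3.1. Error Propagation in the Coarse-Level Solver.** An error in the $j$th application of $B_\ell$ reaches the $i$th iterate through the polynomial
$$r_{ij}(x)=h_{ij}-x\sum_{j<l<i}h_{il}\,r_{lj}(x).$$
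We write $r_j=r_{kj}$. Assume (2.3), let $w(x)=1$ or $w(x)=x$, and choose positive weights $a_0,\dots,a_{k-1}$ with sum $a$. Define
$$\Gamma_{\rm in}=\max_{[\lambda,\Lambda]}\frac{w(x)}{w(f(x))}\sum_{i<k}a_ip_i(x)^2,\qquad\Gamma_{\rm out}=\max_{[\lambda,\Lambda]}\frac{w(x)}{w(f(x))}\sum_{i<k}\frac{r_i(x)^2}{a_i},$$
and put $G=\sqrt{\Gamma_{\rm in}\Gamma_{\rm out}}$. Let $H$ be the spectral norm of the strictly lower triangular matrix with entries
$$\sqrt{a_i/a_j}\,\max_{[\lambda,\Lambda]}|w\,r_{ij}|,\qquad0\le j<i<k.$$

Small-gain estimates with such weights are standard in robust control; see [7] for related arguments in optimization. The first-order gain of different implementations of the Chebyshev polynomial, on a single level, is studied in [13]. What makes the estimate usable over many levels is inequality (3.2) below.

**Theorem 3.1.** *Assume (2.3). If $G<1$, then the cycle is $\kappa$-stable. More specifically, suppose that $\varepsilon,\eta>0$ and $\eta'=\eta+4\varepsilon/\lambda$ satisfy*
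$$\eta'\le1,\qquad\eta'H<1,\qquad\frac{G\eta'+4\varepsilon\sqrt{a\Gamma_{\rm out}/\lambda}}{1-\eta'H}+\frac\varepsilon\lambda\le\eta.\tag{3.1}$$
*Then, on $\mathcal H(\kappa)$, every $\varepsilon$-perturbed cycle satisfies Definition 2.2 with $\delta=\max\{1-\lambda,\Lambda-1\}+2\eta'$, provided that this number is less than $1$. The same is true if the relative error of the coarsest-level solver is as large as $\eta$.*

*Proof.* If $G<1$, then (3.1) can be met with $\eta'$ arbitrarily small, by choosing first $\eta$ and then $\varepsilon$. It therefore suffices to prove the quantitative statement.

Let $W_\ell=w(K_\ell)$ and $\hat W_\ell=w(\hat K_\ell)$. By Lemma 2.1, their spectra lie in $[\lambda,2]$. We have $S_\ell^*\hat W_{\ell+1}\Pi_\ell S_\ell\le W_\ell$. This follows from (2.2) if $w(x)=x$, and from $\|S_\ell\|\le1$ if $w=1$. Hence, for $v$ on level $\ell$ and, by duality, for $v'$ on level $\ell+1$,
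$$\|\Pi_\ell S_\ell v\|_{\hat W_{\ell+1}}\le\|v\|_{W_\ell},\qquad\|S_\ell^*v'\|_{W_\ell^{-1}}\le\|v'\|_{\hat W_{\ell+1}^{-1}}.\tag{3.2}$$

We show by induction that every perturbed call of $\hat B_\ell$ on $A_\ell e$ returns
$$\hat K_\ell e+\hat n,\qquad\|\hat n\|_{\hat W_\ell^{-1}}\le\eta\|e\|_{\hat W_\ell}.\tag{3.3}$$
This holds for $\ell=J$, because $\hat W_J=I$ and $\varepsilon\le\eta$. Assume that it holds on level $\ell+1$. We drop the index $\ell$.

First consider a call of $B$ on $Ae$, with perturbations $d$ and $d'$ in the two smoothing steps. The exact solution of the coarse problem is $\Pi(Se-d)$. The call therefore returns $Ke+n$, where
$$n=S^*(I-\hat K_{\ell+1}\Pi)d+S^*\hat n+d',\qquad\|\hat n\|_{\hat W_{\ell+1}^{-1}}\le\eta\|\Pi(Se-d)\|_{\hat W_{\ell+1}}.$$
Since $\|I-\hat K_{\ell+1}\Pi\|\le1$, the first and third terms of $n$ each have $W^{-1}$-norm at most $(\varepsilon/\lambda)\|e\|_W$. By (3.2), the second has $W^{-1}$-norm at most $\eta\|e\|_W+\sqrt2\,\varepsilon\|e\|$. Thus
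$$\|n\|_{W^{-1}}\le\eta'\|e\|_W.\tag{3.4}$$

Next consider a call of $\hat B$ on $Ae$. Let $d_i$ be the perturbation added to the $i$th iterate $u^i$, and put $e^i=e-(u^i-d_i)$. The $i$th call of $B$ has right-hand side $A(e^i-d_i)$. By (3.4), it returns $Ke^i+m_i$, with
$$\|m_i\|_{W^{-1}}\le\eta'\|e^i-d_i\|_W+\|Kd_i\|_{W^{-1}}\le\eta'\|e^i\|_W+4\varepsilon\|e\|.$$
From (2.1) and the definitions of $p_i$ and $r_{ij}$,
$$e^i=p_i(K)e-\sum_{j<i}r_{ij}(K)m_j,\qquad\hat n=\sum_{j<k}r_j(K)m_j+d_k.$$

Let $X^2=\sum_{i<k}a_i\|e^i\|_W^2$ and $Y^2=\sum_{i<k}a_i\|m_i\|_{W^{-1}}^2$. The operators $W$ and $\hat W$ are functions of $K$. Expanding in eigenvectors of $K$ and using the triangle inequality, we obtain
$$X\le\sqrt{\Gamma_{\rm in}}\,\|e\|_{\hat W}+HY,\qquad Y\le\eta'X+4\varepsilon\sqrt{a/\lambda}\,\|e\|_{\hat W}.$$
The Cauchy–Schwarz inequality, applied to each eigencomponent, gives
$$\|\hat n\|_{\hat W^{-1}}\le\sqrt{\Gamma_{\rm out}}\,Y+(\varepsilon/\lambda)\|e\|_{\hat W}.$$
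Eliminating $X$ and $Y$ and using (3.1) proves (3.3) on level $\ell$.

Finally, on level $1$ the error after the cycle is $(I-K_1)e-n$, and (3.4) gives $\|n\|\le2\eta'\|e\|$. ∎

**3.2. Relationship with the Iteration of Polynomials.** We now construct hierarchies on which the cycle can be computed exactly. Let $n_\ell=2^{J-\ell+1}$, and let $A_\ell$ be the one-dimensional diffusion matrix defined by
$$v^TA_\ell v=\sum_{i=1}^{n_\ell}c_i^\ell(v_i-v_{i-1})^2,\qquad v_0=0.$$
Given $\sigma_\ell\in[1/\kappa,1)$, choose $c^J_1=c^J_2=1$ and
$$c^\ell_{2j-1}=c_j^{\ell+1},\qquad c^\ell_{2j}=\frac{\sigma_\ell}{1-\sigma_\ell}\,c_j^{\ell+1}.$$
Let $P_\ell$ be unsmoothed aggregation of the pairs $\{2j-1,2j\}$, and let the smoother relax the odd unknowns exactly. We call this a *model hierarchy*. In a *damped model hierarchy*, each $S_\ell$ is multiplied by $\sqrt{\tau_\ell}$ for some $\tau_\ell\in(0,1]$.

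**Lemma 3.2.** *Every damped model hierarchy belongs to $\mathcal H(\kappa)$. For every $z\in\mathbb C$, there is a real linear coarsest-level solver with relative error $|z-1|$ such that, with no other perturbation, $K_\ell$ has the eigenvalue $\zeta_\ell$ given by*
$$\zeta_{J-1}=1-\tau_{J-1}+\tau_{J-1}\sigma_{J-1}z,\qquad\zeta_\ell=1-\tau_\ell+\tau_\ell\sigma_\ell f(\zeta_{\ell+1}).\tag{3.5}$$

*Proof.* The numbers $\sqrt{c_i^\ell}\,(v_i-v_{i-1})$ are orthonormal coordinates. The prolongation maps coordinate $j$ to coordinate $2j-1$, so the Galerkin relation holds.

In the coordinates $(2j-1,2j)$, the nodal basis vector with index $2j-1$ is a multiple of $(\sqrt{1-\sigma_\ell},-\sqrt{\sigma_\ell})$. Let $Q$ be the isometry that maps the $j$th coarse coordinate vector to $(\sqrt{\sigma_\ell},\sqrt{1-\sigma_\ell})$ in these two coordinates. Then $S_\ell=\sqrt{\tau_\ell}\,QQ^*$ and $\Pi_\ell Q=\sqrt{\sigma_\ell}\,I$. Formula (2.2) holds for any linear coarsest-level solver, and it gives
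$$I-K_\ell=\tau_\ell\,Q(I-\sigma_\ell\hat K_{\ell+1})Q^*.$$
In particular, the two-grid convergence factor is $\tau_\ell(1-\sigma_\ell)\le1-1/\kappa$. Taking for $\hat K_J$ the multiplication by $z$ on $\mathbb R^2=\mathbb C$, in orthonormal coordinates, gives (3.5). ∎

Let $\mathcal X$ be the set of all values $\zeta_1$ produced by (3.5) with $z=1$, $J\ge2$, $\sigma_\ell\in[1/\kappa,1]$ and $\tau_\ell\in(0,1]$. We include $\sigma_\ell=1$ as a limiting case, since $\zeta_1$ depends continuously on the $\sigma_\ell$.

**Lemma 3.3.** *The set $\mathcal X$ is an interval containing $[1/\kappa,1]$. If the cycle is $\kappa$-convergent, then its closure $[\lambda,\Lambda]$ satisfies (2.3), and $\deg f\ge2$.*

*Proof.* Taking $J=2$ gives $[1/\kappa,1]\subset\mathcal X$. Decreasing $\tau_1$ moves any point of $\mathcal X$ continuously towards $1$, so $\mathcal X$ is an interval.

If the cycle is $\kappa$-convergent, then $\mathcal X\subset[1-\delta,1+\delta]$ by Lemma 3.2. For $x\in\mathcal X$, both $f(x)/\kappa$ and $f(x)$ belong to $\mathcal X$, which gives (2.3). A polynomial $f(x)=cx$ cannot satisfy both $f(\lambda)\ge\kappa\lambda$ and $f(\Lambda)\le\Lambda$. ∎

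We use the following facts about a polynomial $g$ of degree at least $2$ [9, §§4, 8, 9].

- A fixed point $x$ with $|g'(x)|>1$ or $g'(x)=\pm1$ belongs to the Julia set of $g$. This set is the boundary of the set of points whose iterates tend to infinity.
- If $|g'(x)|>1$, then the local inverse $\psi$ of $g$ at $x$ satisfies $|\psi^n(\zeta)-x|=O(|g'(x)|^{-n})$ for $\zeta$ near $x$ (Koenigs' theorem).

**Theorem 3.4.** *If the cycle is $\kappa$-stable, then*
$$|xf'(x)|<f(x)\qquad\text{for all }x\in\mathcal X\text{ with }x\le f(x)\le\kappa x.\tag{3.6}$$
*Moreover, suppose that some $x\in[1/\kappa,1]$ satisfies $x\le f(x)\le\kappa x$ and $\gamma:=|xf'(x)|/f(x)>1$. Then, for all large $J$, there are an undamped model hierarchy with $J$ levels and a linear coarsest-level solver with relative error $O(\gamma^{-J})$ for which $I-K_1$ has spectral radius greater than $2$.*

*Proof.* Let the cycle be $\kappa$-stable, so that $\deg f\ge2$ and $\mathcal X\subset(0,2)$. Suppose that (3.6) fails at $x$. Put $\sigma=x/f(x)\in[1/\kappa,1]$ and $g=\sigma f$. Then $g(x)=x$, and $g'(x)$ is real with modulus at least $1$. Thus $x$ lies in the Julia set of $g$.

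Fix parameters for which (3.5) produces $x$ when $z=1$. The value produced is a nonconstant polynomial in $z$, and hence an open map of $z$. So there are $z$ arbitrarily close to $1$ that produce a point whose iterates under $g$ tend to infinity. Adding enough finer levels with $\sigma_\ell=\sigma$ and $\tau_\ell=1$, we obtain $|1-\zeta_1|>2$. This inequality persists when any $\sigma_\ell=1$ is decreased slightly. By Lemma 3.2, this contradicts stability.

For the second statement, $\gamma>1$ implies $\deg f\ge2$. Define $g$ as before. Choose $\zeta$ near $x$ and $n_0$ such that $|1-g^{n_0}(\zeta)|>2$. Take all $\tau_\ell=1$, $\sigma_{J-1}=x$, and $\sigma_\ell=\sigma$ for $\ell<J-1$, and let
$$z=\psi^{J-2-n_0}(\zeta)/x.$$
Then $|z-1|=O(\gamma^{-J})$ and $\zeta_1=g^{n_0}(\zeta)$. Any $\sigma_\ell=1$ is again decreased slightly. ∎

At a zero $x\in[1/\kappa,1]$ of $p_k$, condition (3.6) reads $|xp_k'(x)|<1$. The same quantity is used in [3] to monitor the stability of polynomial preconditioners on a single level. We will use (3.6) in the following integrated form.

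**Corollary 3.5.** *Let the cycle be $\kappa$-stable, and let $x<x'$ belong to $\mathcal X$. If*
$$x'^2/x\le\phi\le\min\{f(x),\kappa x\},$$
*then $f(x')>\phi x/x'$.*

*Proof.* Put $\phi'=\phi x/x'$, so that $x'\le\phi'<\phi\le\kappa x$. Suppose that $f(x')\le\phi'$. Then there is a subinterval $[s,s']\subset[x,x']$ with $f(s)=\phi$, $f(s')=\phi'$, and $\phi'\le f\le\phi$ in between. On this subinterval we have $t\le f(t)\le\kappa t$, so $tf(t)$ is strictly increasing by (3.6). Hence
$$\phi x\le\phi s<\phi's'\le\phi'x'=\phi x,$$
which is a contradiction. ∎

## 4. Stability of Momentum Accelerated Multigrid Cycles

We now apply the two criteria, first to the known cycles and then to a new one.

**4.1. AMLI-cycle MG Method.** Let $\mu>0$ and write $\sqrt\mu=\tanh\chi$, so that $\Theta=\cosh2k\chi$. On $[\mu,1]$ we have $\tanh^2k\chi\le f\le1$. The standard theory chooses $\mu$ so that (2.3) holds on $[\mu,1]$, that is,
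$$\kappa\le\left(\frac{\tanh k\chi}{\tanh\chi}\right)^2.\tag{4.1}$$
We call such a $\mu$ *admissible*. The right-hand side of (4.1) decreases from $k^2$ to $1$ as $\chi$ grows, so an admissible $\mu$ exists exactly when $\kappa<k^2$.

**Theorem 4.1.** *Let $k\ge3$ be odd and let $\mu$ be admissible. The AMLI-cycle is $\kappa$-stable if and only if $\cosh k\chi>k\cosh\chi$. Consequently, some admissible $\mu$ gives a $\kappa$-stable cycle if and only if*
$$\kappa<\kappa_k:=\left(\frac{\tanh k\chi_k}{\tanh\chi_k}\right)^2,\qquad\text{where }\cosh k\chi_k=k\cosh\chi_k,\quad\chi_k>0.$$
*We have $\kappa_3=25/9$, $\kappa_5=121/25$, and $\kappa_k\sim k^2/\ln^2k$ as $k\to\infty$.*

*Proof.* Since $k$ is odd, $f(1)=1$ and $T_k'(\pm1)=k^2$. Therefore
$$f'(1)=f'(\mu)=\frac{2k^2}{(1-\mu)(1+\Theta)}=\left(\frac{k\cosh\chi}{\cosh k\chi}\right)^2=:\gamma.$$
If $\gamma\ge1$, then (3.6) fails at $x=1$.

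Suppose that $\gamma<1$. By the three-term recurrence, $r_i$ is a positive multiple of $U_{k-1-i}(y)$. Thus, for $i<k$, both $p_i$ and $r_i$ are positive at $\mu$, and their moduli on $[\mu,1]$ are largest there. Differentiating the recurrence that defines $p_i$ gives $f'=\sum_{i<k}r_ip_i$. With $w=1$ and $a_i=r_i(\mu)/p_i(\mu)$, we obtain $\Gamma_{\rm in}=\Gamma_{\rm out}=\gamma$, and Theorem 3.1 applies.

The function $\cosh k\chi/\cosh\chi$ is increasing, so stability is equivalent to $\chi>\chi_k$. Together with (4.1), this gives the threshold $\kappa_k$. The values follow from $\cosh^2\chi_3=3/2$, $\cosh^2\chi_5=5/4$ and $k\chi_k=\ln(2k)+o(1)$. ∎

When $\kappa>\kappa_k$, every admissible $\mu$ has $\gamma>1$. By Theorem 3.4, a coarsest-level error of size $O(\gamma^{-J})$ can then make the cycle diverge.

**4.2. H- and N-cycle MG Methods.** The polynomials of subsection 2.2 oscillate with an amplitude of order at least $\rho^k$ near $x=1/k$. By Corollary 3.5, this amplitude must be small in a stable cycle. The next theorem allows every value of $\mu$.

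**Theorem 4.2.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $\kappa\ge k$. If one of the four cycles of subsection 2.2 is $\kappa$-stable, then*
$$\sqrt\mu\ge\frac{\ln k}{5k}\qquad\text{and}\qquad\kappa\le\frac{5k^2}{\ln k}.$$
*In particular, $\mu=0$ never gives a $\kappa$-stable cycle. If $\mu\le1/\kappa$, then stability requires $\kappa\le25k^2/\ln^2k$.*

*Proof.* For $1\le i<k/2$, let $\varphi_i=i\pi/k$. The polynomials take the following values.

| Cycle | $(x_i-\mu)/(1-\mu)$ | $p_k(x_i)$ |
|---|---|---|
| AMLI | $\sin^2(\varphi_i/2)$ | $(1+(-1)^i)/(1+\Theta)$ |
| Semi-iterative | $2\sin^2(\varphi_i/2)$ | $(-1)^i/T_k(1/(1-\mu))$ |
| H | $\sin^2(\varphi_i/2)$ | $(-1)^i\rho^k$ |
| N | $\sin^2\varphi_i$ | $(-1)^i(1-\sqrt\mu)^k\cos^k\varphi_i$ |

For the last two rows, the characteristic roots of the recurrence at $x_i$ have arguments $\pm\varphi_i$. Their modulus is $s=\rho$ for the H-cycle and $s=(1-\sqrt\mu)\cos\varphi_i$ for the N-cycle. Hence $p_k(x_i)=s^k(\cos k\varphi_i+c\sin k\varphi_i)$ for some $c$, and $\sin k\varphi_i=0$.

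Suppose that $\sqrt\mu<(\ln k)/(5k)$. Then $\rho^k\ge k^{-0.45}$ for large $k$. Let $j$ be odd with $\sqrt k\le j<\sqrt k+2$. In all four cases, for large $k$,
$$\frac1\kappa\le\frac1k\le x_j<x_{j+1}=O(1/k),\qquad\frac{x_j}{x_{j+1}}\ge\Big(\frac j{j+1}\Big)^2\ge1-\frac2{\sqrt k}.$$
We also have $T_k(1/(1-\mu))\le\Theta\le\rho^{-k}$, $1-\sqrt\mu\ge\rho$, and $\cos^k\varphi_{j+1}\to e^{-\pi^2/2}$. The table thus gives
$$f(x_j)\ge1,\qquad f(x_{j+1})\le1-c_0\rho^k,$$
with an absolute constant $c_0>0$. Corollary 3.5 with $\phi=1$ yields $c_0k^{-0.45}<2/\sqrt k$, which is false for large $k$. This proves the bound on $\mu$.

Next we show that
$$f(x)\le kx/\sqrt\mu\qquad\text{for }0\le x\le\mu.\tag{4.2}$$
For the two Chebyshev cycles, $p_k$ is convex on $[0,\mu]$. The inequality $T_k'(t)/T_k(t)\le k/\sqrt{t^2-1}$ for $t>1$ gives $f'(0)\le k/\sqrt\mu$, and (4.2) follows.

For the H- and N-cycle, let $s=\rho$ and $s=\sqrt{\beta(1-x)}$, respectively. On $[0,\mu]$, the recurrence has the form $p_{i+1}=cp_i-s^2p_{i-1}$, with $c\ge2s$ and $p_1\ge s$. By induction, $p_{i+1}\ge sp_i>0$. The differences $\Delta_i=p_{i-1}-p_i$ satisfy, respectively,
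$$\Delta_{i+1}=\alpha xp_i+\beta\Delta_i,\qquad\Delta_{i+1}=xp_i+\beta(1-x)\Delta_i.$$
They are nonnegative, so $p_i\le1$. It follows that $\Delta_i\le\alpha x/(1-\beta)$ in the first case and $\Delta_i\le x/(1-\beta)$ in the second. Both bounds are at most $x/\sqrt\mu$, and summing over $i$ gives (4.2).

By Lemma 3.3, there is $\lambda\in(0,1/\kappa]$ with $f(\lambda)\ge\kappa\lambda$. Either $\kappa\le1/\mu$, or $\lambda<\mu$ and (4.2) gives $\kappa\le k/\sqrt\mu$. Since $k\sqrt\mu\ge1$ for large $k$, in both cases $\kappa\le k/\sqrt\mu\le5k^2/\ln k$. The last two assertions follow from the bound on $\mu$. ∎

**4.3. R-cycle MG Method.** Condition (3.6) asks for oscillations that decay away from $x=0$. They can be produced by ramping the momentum up, and we call the resulting method the R-cycle.

**Algorithm 4.1** (Coarse-level solver of the R-cycle: $\hat B_\ell b$)

1. $u^{-1}=u^0=0$
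2. For $i=0,\dots,k-2$:
$$u^{i+1}\leftarrow u^i+\frac{16(2i+1)}{5(2i+3)}B_\ell(b-A_\ell u^i)+\frac{2i-1}{2i+3}(u^i-u^{i-1})$$
3. $\hat B_\ell b\leftarrow u^{k-1}+\frac45B_\ell(b-A_\ell u^{k-1})$

Step 2 is the Chebyshev iteration of the fourth kind for $[0,5/4]$, which Lottes [8] uses as a smoother. Step 3 damps the response of that iteration to errors at the upper end of the spectrum. The work and storage are those of the H-cycle.

**Theorem 4.3.** *Let $k\ge3$ and $\kappa\le(2k-1)^2/10$. Then the R-cycle is $\kappa$-stable, with $\varepsilon=10^{-5}k^{-4}$ and $\delta=1-k^{-2}$. The same $\delta$ holds if the relative error of the coarsest-level solver is as large as $1/(250k^2)$.*

*Proof.* Put $m=k-1$ and $N=2k-1\ge5$. Let $\Lambda=5/4$ and $x=\Lambda\sin^2\theta$, and set
$$\theta_0=\frac{3\pi}{4N},\qquad\lambda=\Lambda\sin^2\theta_0.$$
The interval $[\lambda,\Lambda]$ corresponds to $\theta_0\le\theta\le\pi/2$.

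In step 2, the quantities $v_i=(2i+1)p_i$ satisfy $v_{i+1}=2\cos2\theta\,v_i-v_{i-1}$, with $v_{-1}=-1$ and $v_0=1$. An error in the $j$th application of $B_\ell$ enters $v_{j+1}$ with the factor $4(2j+1)/\Lambda$. Hence, for $i\le m$ and $j<i$,
$$p_i=\frac{\sin(2i+1)\theta}{(2i+1)\sin\theta},\qquad r_{ij}=\frac{4(2j+1)}{\Lambda(2i+1)}U_{i-1-j}(\cos2\theta).\tag{4.3}$$
Step 3 multiplies the error by $\cos^2\theta$. Thus $r_m=1/\Lambda$ and
$$p_k=\frac{\cos^2\theta\,\sin N\theta}{N\sin\theta},\qquad r_j=\frac{2(2j+1)}{\Lambda N}\cot\theta\,\sin2(m-j)\theta\quad(j<m).$$

We first check (2.3). With $t=N\theta\ge3\pi/4$, the value $p_k$ equals $(\sin t)/t$ times the factor $\theta\cos^2\theta/\sin\theta\in[0,1]$. For $t\ge3\pi/4$,
$$-\frac14\le\frac{\sin t}t\le\frac{2\sqrt2}{3\pi}.$$
Therefore $0.6998\le f\le\Lambda$ on $[\lambda,\Lambda]$. Since $\kappa\lambda\le9\pi^2/128<0.694$, (2.3) holds.

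Next we bound $G$. Take $w(x)=x$ and
$$a_i=\frac{2(2i+1)^2}{\Lambda N}\quad(i<m),\qquad a_m=\frac N\Lambda.$$
Both sums can be evaluated in closed form:
$$\Sigma_{\rm in}:=x\sum_{i\le m}a_ip_i^2=\frac2N\sum_{i<m}\sin^2(2i+1)\theta+\frac{\sin^2N\theta}N=\frac12-\frac{\cot2\theta\,\sin2N\theta}{2N},$$
$$\Sigma_{\rm out}:=x\sum_{i\le m}\frac{r_i^2}{a_i}=\frac{2\cos^2\theta}N\sum_{j=1}^m\sin^22j\theta+\frac{\sin^2\theta}N=\frac{\cos^2\theta}2+\frac{\sin^2\theta}N-\frac{\cot\theta\,\sin2N\theta}{4N}.$$

Since $\cot\theta\le1/\theta$, we have $\Sigma_{\rm out}\le\frac12+\frac1{3\pi}<0.6062$. The same bound holds for $\Sigma_{\rm in}$ when $\theta\le\pi/3$. Indeed, $|\cot2\theta|\le1/(2\theta)$ for $\theta\le\pi/4$, and $|\cot2\theta|\le1/\sqrt3$ on $[\pi/4,\pi/3]$.

For $\theta\ge\pi/3$, the first expression for $\Sigma_{\rm in}$ gives $\Sigma_{\rm in}\le1$, while $f\ge1-1/(2\sqrt3N)>0.942$. Dividing by $f$, we obtain
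$$\Gamma_{\rm out}\le0.867,\qquad\Gamma_{\rm in}\le1.062,\qquad G\le0.96.$$
By Theorem 3.1, the cycle is $\kappa$-stable.

It remains to check the constants. From $\sin\theta_0\ge0.96\,\theta_0$ we get $\lambda\ge1.5/k^2$. Also $\lambda<3/4$ and $a\le4k^2$. By (4.3) and $|U_{d-1}|\le d$ on $[-1,1]$, the entries of the matrix that defines $H$ are at most $4(i-j)$. Its row and column sums are at most $2k^2$, so $H\le2k^2$.

Take $\eta'=1/(200k^2)$. Then $\eta'H\le0.01$ and $\varepsilon/\lambda\le\varepsilon k^2=0.002\eta'$. Hence $\eta\ge0.992\eta'\ge1/(250k^2)$. The left-hand side of the last inequality in (3.1) is at most
$$\Big(\frac{0.96+0.016}{0.99}+0.002\Big)\eta'<0.992\,\eta'.$$
Thus (3.1) holds, and the convergence factor is at most $1-\lambda+2\eta'\le1-k^{-2}$. ∎

The range in Theorem 4.3 exceeds that of the $k$V-cycle for every $k\ge4$. We have not tried to optimize $\varepsilon$.

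**4.4. A Bound for All Cycles.** Finally, we show that the constant $0.4$ in Theorem 4.3 cannot be raised to $1$, whichever coefficients are used.

**Theorem 4.4.** *If $k\ge7$ and a $k$-step cycle is $\kappa$-stable, then $\kappa\le0.95k^2$.*

*Proof.* Let $[\lambda,\Lambda]$ be the closure of $\mathcal X$. For $0\le j\le k$, put
$$s_j=\sin^2\frac{j\pi}{2k},\qquad x_j=\lambda+(\Lambda-\lambda)s_j\ge\Lambda s_j.$$
The polynomial $f(x)/x$ has degree less than $k$, so its $k$th divided difference at these Chebyshev points vanishes. With $\omega_j=2$ for $j<k$ and $\omega_k=1$, this reads
$$\frac{f(\lambda)}\lambda=\sum_{j=1}^k(-1)^{j+1}\omega_j\frac{f(x_j)}{x_j}.$$
The same identity for $(1-T_k(1-2x))/(2x)$ on $[0,1]$ shows that $\sum_{j\text{ odd}}\omega_j/s_j=k^2$.

By Lemma 3.3, $f(\lambda)\ge\kappa\lambda$ and $0<f(x_j)\le\Lambda$. We drop the terms with even $j\ge4$ and bound those with odd $j\ge3$ by $\omega_j/s_j$. This gives
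$$\kappa\le k^2-\frac2{s_1}+\frac{2f(x_1)}{x_1}-\frac{2f(x_2)}{x_2}.\tag{4.4}$$

Suppose that $\kappa>0.95k^2$. Since $2/s_1\ge8k^2/\pi^2$, (4.4) implies $f(x_1)>0.93\Lambda$. We also have $x_2\le4x_1$ and $x_2\le\Lambda(1/\kappa+\pi^2/k^2)<11\Lambda/k^2$. Using $k\ge7$ and $k^2s_1\ge2$, we obtain
$$\frac{x_2^2}{x_1}<\frac{44}{49}\Lambda<f(x_1)\le\Lambda\le\kappa x_1.$$
Corollary 3.5 with $\phi=f(x_1)$ now gives $f(x_2)/x_2>f(x_1)/(16x_1)$. Substituting this into (4.4) and using $f(x_1)/x_1\le1/s_1$, we find
$$\kappa\le k^2-\frac1{8s_1}\le\Big(1-\frac1{2\pi^2}\Big)k^2<0.95k^2,$$
which is a contradiction. ∎

## 5. Examples

In this section, we apply the criteria to the small values of $k$ that are used in practice. All statements follow from exact calculations.

**Example 5.1.** The N-cycle with $\mu=0$ and $k=2$ or $3$ is the choice recommended in [10]. We take it with the fixed first step of subsection 2.2.

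For $k=2$, we have $f=3x-2x^2$. If $\kappa<3$, then (2.3) holds with $\Lambda=9/8$ and small $\lambda$, so the cycle is $\kappa$-convergent. However, $f(1)=1$ and $f'(1)=-1$, so it is not $\kappa$-stable for any $\kappa>1$. This is the borderline case of (3.6), and the exponential estimate of Theorem 3.4 does not apply to it.

For $k=3$, we have $f=6x-9x^2+4x^3$. This polynomial increases on $[0,1/2]$ and takes values in $[1,5/4]$ on $[1/2,5/4]$. Thus the cycle is $\kappa$-convergent for $\kappa<6$. If $\kappa\ge2$, then $5/4=f(1/2)$ belongs to $\mathcal X$. Since $f(5/4)=5/4$ and $f'(5/4)=9/4$, the cycle is not $\kappa$-stable.

**Example 5.2.** The AMLI-cycle with $k=2$ has $f=4x(1+\mu-x)/(1+\mu)^2$, which is a logistic map. At the fixed point $x=(1+\mu)(3-\mu)/4$ we have $f'(x)=-2(1-\mu)/(1+\mu)$. For $\kappa\ge9/4$, every admissible $\mu$ is at most $1/3$. Then $x\in[3/4,8/9]$ and $f'(x)\le-1$, so the cycle is not $\kappa$-stable.

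**Example 5.3.** Stable acceleration is nevertheless possible for $k=2$. Multiply both coarse-level corrections of the W-cycle by $\omega=5/4$. With $t=1-\omega x$, we have
$$p_0=1,\qquad p_1=t,\qquad r_0=\omega t,\qquad r_1=\omega,\qquad f=1-t^2.$$
For $\kappa\le7/3$, (2.3) holds on $[1/10,1]$, which corresponds to $-1/4\le t\le7/8$. Take $w(x)=x$, $a_0=5\omega/8$ and $a_1=8\omega/5$. Then
$$\Gamma_{\rm in}=\Gamma_{\rm out}=\max_{-1/4\le t\le7/8}\frac{5/8+8t^2/5}{1+t}<1,$$
because the numerator minus the denominator is convex and is negative at both endpoints. By Theorem 3.1, the cycle is $\kappa$-stable for $\kappa\le7/3$.

Table 1 collects the ranges established above.

*Table 1: Convergence and stability on $\mathcal H(\kappa)$. The AMLI rows refer to the best admissible $\mu$.*

| Cycle | Convergent for | Stable |
|---|---|---|
| $k$V-cycle | $\kappa<k$ | for $\kappa<k$ |
| AMLI, $k=2$ | $\kappa<4$ | not for $\kappa\ge9/4$ |
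| AMLI, $k=3$ | $\kappa<9$ | exactly for $\kappa<25/9$ |
| AMLI, $k=5$ | $\kappa<25$ | exactly for $\kappa<121/25$ |
| N-cycle, $\mu=0$, $k=2$ | $\kappa<3$ | for no $\kappa>1$ |
| N-cycle, $\mu=0$, $k=3$ | $\kappa<6$ | not for $\kappa\ge2$ |
| Example 5.3, $k=2$ | $\kappa\le7/3$ | for $\kappa\le7/3$ |
| R-cycle, $k\ge3$ | $\kappa\le(2k-1)^2/10$ | for $\kappa\le(2k-1)^2/10$ |

## 6. Conclusions

In this work, we studied accelerated MG cycles with fixed, level-independent coefficients under small errors whose size does not depend on the number of levels. The Chebyshev, H- and N-cycle all lose at least a logarithmic factor against the range $\kappa<k^2$. The R-cycle loses only a constant factor, at the same cost and without eigenvalue estimates. For $k\ge7$, the supremum of the $\kappa$ for which some $k$-step cycle is stable lies between $(2k-1)^2/10$ and $0.95k^2$.

The negative results concern the worst case over hierarchies and perturbations, and they do not predict failure on a particular problem. The sharp constant between $0.4$ and $0.95$ remains open, as does the largest tolerance $\varepsilon$ that is compatible with $k=O(\sqrt\kappa)$.
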